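\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\def\ff{\mathbb{F}}
\def\ft{\mathbb{F}_2}
\def\fq{\mathbb{F}_q}
\def\fb{\overline{\mathbb{F}}_q}
\def\al{\alpha}
\def\hx{\hat{x}}
\def\cN{\mathcal{N}}
\def\cT{\mathcal{T}}
\def\Tr{\operatorname{Tr}}
\def\gr{\operatorname{gr}}

\title{Linear Complexity of Periodic Feedback Shift Registers\\ Driven by Maximum Length Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves a dichotomy for the linear complexity of master--slave shift registers. The master is a maximum length linear register with $m$ stages over a finite field. The slave is a fixed non-singular finite state system which reads a fixed number of consecutive master stages. For large $m$, every output sequence has linear complexity either at most a polynomial in $m$ or at least $2^{cm}$, where $c>0$ depends on the slave. A finite group computed from the slave alone decides which alternative holds for each initial state. In particular, every fixed non-singular binary register with non-affine feedback, driven additively as in the Grain ciphers, has exponential linear complexity from every initial state. Explicit bounds are given for Fibonacci and Galois slaves which are switched among coprime polynomials and are short compared with the master. The main tool is a lower bound on the linear complexity of sequences annihilated by a function of a short window of the master, in terms of the least degree of a polynomial annihilated by that function.
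\end{abstract}

Category : cs.IT, cs.SY, math.DS

\section{Introduction}
A keystream generator should produce sequences of long period and large linear complexity. With both aims in view, Anantharaman and Sule \cite{AS} proposed compositional feedback shift registers (FSRs), in which a master register supplies the feedback coefficients of a slave. They modelled the slave as a periodic finite state system (PFSS) and studied its orbit lengths by a Floquet theory over finite fields. The linear complexity was left open. A long period does little to settle it, since the master itself can have period $q^m-1$ and linear complexity $m$. This paper determines, for a fixed non-singular slave and a long linear master, exactly when the composition makes the linear complexity exponential.

\subsection{Compositional registers with a linear master}
Let $\fq$ have characteristic $p$. Throughout, the master produces a maximum length sequence
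\[
y_k=\Tr(\gamma\al^k),\qquad N=q^m-1,
\]
of period $N$. Here $\al$ is any primitive element of $\ff_{q^m}$, $\gamma\neq0$, and $\Tr$ is the trace to $\fq$. The slave is
\begin{equation}\label{eq:sys}
x(k+1)=A(w_k)x(k),\qquad o(k)=C(w_k)x(k),\qquad w_k=(y_k,\dots,y_{k+r-1}),
\end{equation}
where $A:\fq^r\to GL_n(\fq)$ and $C$ is any matrix valued function on $\fq^r$ with $n$ columns and entries in $\fq$. This is a non-singular PFSS with an output. It includes nonlinear slaves whose transitions are permutations of a finite set: take permutation matrices for $A$ and the indicator vector of the state for $x$. Linear complexity is denoted by $L$. The results are as follows.

\begin{enumerate}
\item Fix $q,r,A,C$. For large $m$, every output of (\ref{eq:sys}) satisfies either $L(o)\le n^2(m+1)^{nr(q-1)}$ or $L(o)\ge 2^{cm}$, with $c>0$ independent of $m$. With a suitable origin of time, the initial states of the first kind form an explicit subspace which does not depend on the master (theorem \ref{thm:main}).
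\item Fix a non-affine Boolean function $\psi$. For $q=2$ and large $m$, every solution of
\[
s(k+n)=s(k)+\psi(s(k+1),\dots,s(k+n-1))+y_k
\]
has $L(s)\geq 2^{cm}$, with $c>0$ depending on $\psi$ (theorem \ref{thm:grain}).
\item Suppose $y_k$ selects the feedback polynomial of a non-singular Fibonacci or Galois slave, and these polynomials have no common factor. Then every non-zero state trajectory has $L\geq 2^{\lfloor m/(12qn^2)\rfloor/(q-1)}$. Under a further condition $n^2$ can be replaced by $2n-1$ (theorem \ref{thm:fsr}).
\item For the binary Fibonacci register of \cite{AS}, in which $n=m+1$ and all $m\geq2$ master stages are coefficients, at least half of the initial states give $L\ge 2^{m/2-1}$ (theorem \ref{thm:cards}).
\end{enumerate}

The first three results need a master much longer than the slave. They give no numerical guarantee for the actual Grain ciphers \cite{HJM}, whose two registers have equal length.

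\subsection{Background on linear complexity}
For a memoryless function of the master state, Key \cite{Key} bounded $L$ above in terms of the degree. Lower bounds for special functions come from Vandermonde determinants, as in Kumar and Scholtz \cite{KS} and the root presence test of Rueppel \cite{Rue}. These methods start from a formula for the output in terms of the master state. A non-singular slave never forgets its past, and in general no such formula is at hand.

For clock-controlled registers, exact values of $L$ are known under arithmetic conditions which link the two periods \cite{GC}. Peinado and F\'uster-Sabater \cite{PF} obtain maximum values of the period and linear span for registers with dynamic feedback. Periods and cycle structures of cascades are studied in \cite{HG,BMW}. We know of no earlier superpolynomial lower bound for the registers in items 2 and 3 which holds for all primitive masters and all the stated trajectories.

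Our main tool concerns annihilators. Gong, R{\o}njom, Helleseth and Hu \cite{GRHH} defined the spectral immunity of a binary sequence as the least linear complexity of a non-zero sequence annihilating it or its complement. For a filtered linear register it is bounded above in terms of algebraic immunity \cite{HR}. Theorem \ref{thm:local} gives a bound in the opposite direction for filters on a short window.

\subsection{Formulation through Floquet solutions}
The monodromy matrix of (\ref{eq:sys}) is a product of $q^m-1$ matrices, and we never compute it. We use only that a solution of small linear complexity yields a Floquet solution which is a sparse polynomial on $\ff_{q^m}$. This polynomial may have large degree. However, after multiplication by a random monomial, its leading form reveals a solution of small degree on a short window of the master. The existence of such a solution is a question about the slave alone.

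Section \ref{sec:prelim} constructs the Floquet solutions and section \ref{sec:local} makes the passage to small degree. Section \ref{sec:dich} proves the dichotomy. Section \ref{sec:fsr} treats the particular registers, and section \ref{sec:ex} gives examples.

\section{Linear complexity and Floquet solutions}\label{sec:prelim}
All sequences are periodic, indexed by $\mathbb Z$, and take values in a finite dimensional space over the algebraic closure $\fb$. Solutions of (\ref{eq:sys}) are periodic by non-singularity. Let $(\sigma z)(k)=z(k+1)$. The linear complexity $L(z)$ is the least degree of a non-zero polynomial $f$ with $f(\sigma)z=0$. Equivalently it is the dimension of the span of the shifts of $z$. It does not change under field extension. We use the following standard facts.
\begin{itemize}
\item[(L1)] $L(u+v)\le L(u)+L(v)$. Also $L(\sum_i R_i\sigma^iz)\le L(z)$ for constant linear maps $R_i$.
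\item[(L2)] $L(uv)\le L(u)L(v)$ for any termwise bilinear product.
\item[(L3)] A function of $y_k,\dots,y_{k+j-1}$ has $L\le (m+1)^{j(q-1)}$.
\end{itemize}
For (L2), the shifts of $uv$ lie in the span of the products of two bases. For (L3), the function is a combination of sequences $\al^{ek}$, where $e$ is a sum of at most $j(q-1)$ terms from $1,q,\dots,q^{m-1}$. We also use that every word of length less than $m$ occurs in $y$.

Let $M$ be a matrix whose entries are functions $\fq^J\to\fb$, with $J\geq 1$, and consider the relation
\begin{equation}\label{eq:rel}
M(y_k,\dots,y_{k+J-1})\,z(k)=0\qquad\text{for all }k .
\end{equation}
For $t\in\ff_{q^m}$ put $Y_j(t)=\Tr(\al^jt)$.

\begin{lemma}\label{lem:floq}
If $z\ne0$ satisfies (\ref{eq:rel}), there is a non-zero function $f(t)=\sum_{e\in E}c_et^e$ on $\ff_{q^m}^*$, with $E\subset\mathbb Z/N$ and $|E|\le L(z)$, such that $M(Y_0,\dots,Y_{J-1})f=0$ on $\ff_{q^m}^*$.
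\end{lemma}
\begin{proof}
Every sequence in the span of the $\sigma^{iN}z$ satisfies (\ref{eq:rel}). Choose in this span an eigenvector $z'$ of $\sigma^N$, and write its eigenvalue as $\theta^N$ with $\theta\ne0$. Then $\theta^{-k}z'(k)$ has period dividing $N$, so
\[
z'(k)=\theta^k\sum_{e\in E}c_e(\gamma\al^k)^e,\qquad c_e\neq0 .
\]
The elements $\theta\al^e$, $e\in E$, are distinct roots of the minimal polynomial of $z'$. Hence $|E|\le L(z')\le L(z)$. Dividing (\ref{eq:rel}) for $z'$ by $\theta^k$ gives the relation for $f$.
\end{proof}

\section{From small linear complexity to small degree}\label{sec:local}
\begin{definition}
The \textbf{immunity} $\delta(M)$ is the least degree of a non-zero vector function $Q$ on $\fq^J$ with $MQ=0$. Functions are written as polynomials with exponents less than $q$, and the degree of a vector is the largest total degree of a component.
\end{definition}
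If (\ref{eq:rel}) has a non-zero solution, then some $Q$ supported at one point qualifies. In that case $\delta(M)\le J(q-1)$.

\subsection{Leading forms}
Let $R$ be the algebra of all functions $\ff_{q^m}\to\fb$. Put $T_i=t^{q^i}$ for $i\in\mathbb Z/m$. Then
\begin{equation}\label{eq:vdm}
Y_j=\sum_i(\al^{q^i})^jT_i .
\end{equation}
The $\al^{q^i}$ are distinct, so $Y_0,\dots,Y_{m-1}$ and $T_0,\dots,T_{m-1}$ span the same space. Let $R_d$ be the span of products of at most $d$ elements of this space.

Call a monomial reduced if its exponents are less than $q$. The reduced monomials in the $Y_j$ form a basis of $R$, because the $Y_j$ are coordinates on $\ff_{q^m}$. So do those in the $T_i$. They are the functions $t^e$, $0\le e\le N$, and their exponents are the base $q$ digits of $e$. The relations $Y_j^q=Y_j$ and $T_i^q=T_{i+1}$ lower the degree. Thus in either basis $R_d$ is spanned by the reduced monomials of degree at most $d$, and
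\[
\gr R=\bigoplus_d R_d/R_{d-1}=\fb[Y_0,\dots,Y_{m-1}]/(Y_j^q)=\fb[T_0,\dots,T_{m-1}]/(T_i^q).
\]
The leading form of a function of degree $d$ is its class in $R_d/R_{d-1}$. Let $\mathfrak u$ be the ideal of $\gr R$ generated by $Y_0,\dots,Y_{J-1}$.

\begin{lemma}\label{lem:supp}
Let $\xi\in\mathfrak u^{\delta}$. Suppose that some monomial of $\xi$ in the variables $T_i$ omits $\nu\ge J$ of these variables. Then $\xi$ has at least $(\nu/J)^{\delta/(q-1)}$ monomials in the $T_i$.
\end{lemma}
\begin{proof}
Let $O$ be the set of the $\nu$ omitted indices. Fix $Z\subset O$ with $|Z|=J$, and set $T_i=0$ for $i\in O\setminus Z$. The image $\xi_Z$ of $\xi$ is non-zero, since the given monomial survives.

By (\ref{eq:vdm}), the coefficients of $Y_0,\dots,Y_{J-1}$ on the variables indexed by $Z$ form an invertible Vandermonde matrix. So the image of $\mathfrak u$ is generated by forms
\[
u_i=T_i+(\text{a linear form in the variables outside }O),\qquad i\in Z.
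\]
The $q$-th power of every linear form is zero. Hence the substitution $T_i\mapsto u_i$ for $i\in Z$ is an automorphism of the quotient algebra, and we can write
\[
\xi_Z=\sum_{|a|\ge\delta}u^a\eta_a .
\]
Here $a\in\{0,\dots,q-1\}^Z$, $|a|$ is the sum of its entries, and $\eta_a$ involves only variables outside $O$. Choose $a$ with $\eta_a\ne0$ and $|a|$ maximal. The coefficient of $\prod_{i\in Z}T_i^{a_i}$ in $\xi_Z$ is then $\eta_a$. Consequently $\xi$ has a monomial whose variables within $O$ are indexed by a subset of $Z$ of size at least $s=\lceil\delta/(q-1)\rceil$.

This holds for each of the $\binom{\nu}{J}$ sets $Z$. One monomial serves at most $\binom{\nu-s}{J-s}$ of them. So the number of monomials is at least
\[
\binom{\nu}{J}\Big/\binom{\nu-s}{J-s}=\prod_{i=0}^{s-1}\frac{\nu-i}{J-i}\ge(\nu/J)^s .\qedhere
\]
\end{proof}

\subsection{The lower bound}
\begin{theorem}\label{thm:local}
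Let $3qJ\le m$. Every non-zero periodic solution of (\ref{eq:rel}) satisfies
\[
L(z)\ \ge\ \Big(\frac{m}{3qJ}\Big)^{\delta(M)/(q-1)} .
\]
\end{theorem}
\begin{proof}
Write $\delta=\delta(M)$. The right side is at most $(m/(3qJ))^J\le\exp(m/(3\mathrm eq))\le\exp(m/(8q))$. So we may assume $L(z)\le\exp(m/(8q))$. Take $f$ and $E$ from lemma \ref{lem:floq}.

Call a string of $m$ base $q$ digits bad if it has fewer than $m/(3q)$ zeros. A binomial variable with mean $\lambda$ is below $(1-\epsilon)\lambda$ with probability at most $\exp(-\epsilon^2\lambda/2)$, by Chernoff's inequality. So at most $q^m\exp(-2m/(9q))$ strings are bad. Represent residues modulo $N$ by $1,\dots,N$. The number of residues $e_0$ for which some $e+e_0$, $e\in E$, is bad is at most
\[
|E|\,q^m\exp\Big(-\frac{2m}{9q}\Big)\le q^m\exp\Big(-\frac{7m}{72q}\Big)\le q^m\exp\Big(-\frac7{24}\Big)<\frac34q^m\le N .
\]
Choose any other $e_0$, and let $g=\sum_{e\in E}c_et^{e+e_0}$, with exponents taken in $1,\dots,N$. Then $g=t^{e_0}f$ away from zero and $g(0)=0$. Therefore $M(Y_0,\dots,Y_{J-1})g=0$ on all of $\ff_{q^m}$. Every monomial of $g$ omits at least $m/(3q)$ of the $T_i$.

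Now expand
\[
g=\sum_\mu Q_\mu(Y_0,\dots,Y_{J-1})\,\mu ,
\]
where $\mu$ runs over the reduced monomials in $Y_J,\dots,Y_{m-1}$. The matrix $M$ does not involve these last variables, so $MQ_\mu=0$ for each $\mu$. If $d=\deg g$, then $Q_\mu\ne0$ implies $d-\deg\mu\ge\deg Q_\mu\ge\delta$.

Take a component of $g$ of degree $d$, with leading form $\xi$. By the last inequality, each monomial of $\xi$ in the $Y_j$ has degree at least $\delta$ in $Y_0,\dots,Y_{J-1}$. Thus $\xi\in\mathfrak u^\delta$. In the $T_i$ it has at most $|E|\le L(z)$ monomials. Lemma \ref{lem:supp} with $\nu\geq m/(3q)$ gives the result.
\end{proof}

The algebraic immunity of a Boolean function $F$ is the smaller of $\delta(F)$ and $\delta(1+F)$. Allowing coefficients in an extension field does not change it, as one sees by expanding them in a basis over $\ft$.

\begin{corollary}
Let $q=2$ and let $F$ be a Boolean function of $J\le m/6$ variables with algebraic immunity $\delta$. The sequence $F(y_k,\dots,y_{k+J-1})$ has spectral immunity at least $(m/(6J))^\delta$.
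\end{corollary}

An annihilator of degree $\delta$ gives the known upper bound $(m+1)^\delta$. So for $J\le m^{1-\epsilon}$, with $\epsilon>0$ fixed and $m$ large, the logarithm of the spectral immunity has order $\delta\log m$.

\section{The dichotomy for non-singular PFSS}\label{sec:dich}
\subsection{Immunity of matrix products}
An affine combination is a linear combination whose coefficients sum to $1$. The scalar case of the next lemma is essentially the known bound on the immunity of modular counting functions \cite{Green,BL}.

\begin{lemma}\label{lem:block}
Let $W$ map a finite set $\Sigma$ to square matrices over $\fb$, and suppose that $0$ is an affine combination of its values. Let $Q_1,Q_2$ be vector functions on $\Sigma^K$ with
\[
Q_2(u)=W(u_K)\cdots W(u_1)Q_1(u).
\]
Suppose that each is a sum of functions depending on at most $d$ of the $u_i$. If $2d<K$, then $Q_2=0$.
\end{lemma}
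\begin{proof}
Choose weights $\rho$ on $\Sigma$ with $\sum\rho(a)=1$ and $\sum\rho(a)W(a)=0$. Fix $u^*\in\Sigma^K$. Write the indicator function of $u_i^*$ as $\rho+\rho_i$, so that $\sum\rho_i(a)=0$. Then
\[
Q_2(u^*)=\sum_{Z\subset\{1,\dots,K\}}\ \sum_{u\in\Sigma^K}\ \prod_{i\in Z}\rho(u_i)\prod_{i\notin Z}\rho_i(u_i)\ Q_2(u).
\]
If $K-|Z|>d$, each summand of $Q_2$ is independent of some $u_i$ with $i\notin Z$, and summation over that $u_i$ gives zero. Otherwise $|Z|>d$. In this case substitute the product formula for $Q_2$. Each summand of $Q_1$ is independent of some $u_i$ with $i\in Z$, and summation over that $u_i$ produces the factor $\sum\rho(a)W(a)=0$.
\end{proof}

\subsection{The group of the slave}
Regard a word $w\in\fq^r$ as an edge of the de Bruijn graph, from the vertex formed by its first $r-1$ symbols to the vertex formed by its last $r-1$ symbols. Any two vertices are joined by exactly one path with $r-1$ edges. For a path $\pi$ with edges $w_1,\dots,w_j$ put $S(\pi)=A(w_j)\cdots A(w_1)$. A \emph{loop} is a path which begins and ends at the vertex $0$. Let $A_0=A(0,\dots,0)$ and
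\[
H_j=\{A_0^{-j}S(\pi):\ \pi\text{ a loop with }j\text{ edges}\},\qquad H=\bigcup_{j\geq0} H_j .
\]
The matrices $S(\pi)$ of loops form a subsemigroup of a finite group, hence a group $\Gamma$.

Let $\pi_v$ be the path with $r-1$ edges from $0$ to $v$. For an edge $w$ from $v$ to $v'$ define
\[
G(v)=S(\pi_v)A_0^{-(r-1)},\qquad B(w)=G(v')^{-1}A(w)G(v).
\]
Note that $G(0)=I$. With $v_k=(y_k,\dots,y_{k+r-2})$ and $x(k)=G(v_k)\hx(k)$, the system becomes
\begin{equation}\label{eq:gauge}
\hx(k+1)=B(w_k)\hx(k),\qquad o(k)=C(w_k)G(v_k)\hx(k).
\end{equation}

\begin{lemma}\label{lem:group}
The set $H$ is a normal subgroup of $\Gamma=\langle A_0,H\rangle$, and $B(w)\in A_0H$ for every edge $w$. There is an $\ell\geq1$ such that, for any two vertices, the products of $B$ along the paths with $\ell$ edges between them fill the coset $A_0^\ell H$.
\end{lemma}
\begin{proof}
Appending the zero edge to a loop shows that $H_j\subset H_{j+1}$. Prefixing it shows that $A_0^{-1}HA_0\subset H$, and equality holds by finiteness. A loop giving $h\in H_j$, followed by a loop giving $h'$, gives $(A_0^{-j}h'A_0^j)h$. So $H$ is closed under multiplication. It is therefore a group normalized by $A_0$, and $\Gamma=\langle A_0,H\rangle$.

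Let $w$ go from $v$ to $v'$, and let $S'$ be the matrix of the path with $r-1$ edges from $v'$ to $0$. Then
\[
S'A(w)G(v)A_0^{r-1}\in A_0^{2r-1}H,\qquad S'G(v')A_0^{r-1}\in A_0^{2r-2}H,
\]
since both are matrices of loops. Multiplying the first on the left by the inverse of the second shows that $A_0^{-(r-1)}B(w)A_0^{r-1}\in A_0H$. Hence $B(w)\in A_0H$.

Finally choose $j\geq1$ with $H_j=H$ and put $\ell=j+2(r-1)$. Go from the first vertex to $0$, follow any loop with $j$ edges, and go on to the second vertex. Along loops the products of $B$ and of $A$ agree, so the middle factor ranges over $A_0^jH$. The outer factors are fixed elements of $A_0^{r-1}H$.
\end{proof}

\begin{definition}
The \textbf{unobservable subspace} $\cN\subset\fq^n$ consists of the initial states which give zero output along every path starting at the vertex $0$. The \textbf{tame subspace} is
\[
\cT=\{x\in\fq^n:\ hx-x\in\cN\ \text{ for every }h\in H\text{ of order prime to }p\}.
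\]
\end{definition}

Let $H^\circ$ be generated by the elements of $H$ of order prime to $p$. It is normal in $\Gamma$, and $H/H^\circ$ is a $p$-group. The space $\cN$ is invariant under $\Gamma$, since a path may be preceded by a loop. It follows that $C(w)G(v)\cN=0$ whenever $w$ leaves $v$. The quotient $\cT/\cN$ is the fixed space of $H^\circ$ in $\fq^n/\cN$, so $\cT$ is also invariant under $\Gamma$.

\begin{lemma}\label{lem:obs}
The group $H^\circ$ fixes no non-zero vector of $\fq^n/\cT$, even after extension of scalars. There is a loop $\omega$ such that the initial state modulo $\cN$ is a linear function of the outputs along $\omega$.
\end{lemma}
\begin{proof}
If $x$ is fixed modulo $\cT$, then $h\mapsto hx-x$ is a homomorphism from $H^\circ$ to the additive $p$-group $\cT/\cN$. It vanishes on elements of order prime to $p$, so $x\in\cT$. A fixed space is defined by linear equations, so it remains zero over an extension.

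For a loop $\omega$, consider the space of initial states with zero output along $\omega$. It contains $\cN$. If it contains some $x\notin\cN$, then $S(\omega)x\notin\cN$, so some path from $0$ gives a non-zero output from $S(\omega)x$. Complete this path to a loop and append it to $\omega$. The space becomes strictly smaller. After at most $n$ such steps it equals $\cN$.
\end{proof}

\subsection{Polynomial and exponential trajectories}
For $m\geq r$ we can choose the origin of time so that $y_0=\dots=y_{r-2}=0$. This is no condition when $r=1$.

\begin{theorem}\label{thm:main}
Fix $q,r,A,C$ as in (\ref{eq:sys}). There are $c>0$ and $m_0$ such that the following holds for every maximum length master with $m\ge m_0$ stages and $y_0=\dots=y_{r-2}=0$.
\begin{enumerate}
\item If $x(0)\in\cT$, then $L(o)\le n^2(m+1)^{nr(q-1)}$.
\item If $x(0)\notin\cT$, then $L(o)\ge2^{cm}$.
\end{enumerate}
With $\ell$ as in lemma \ref{lem:group}, any positive $c<1/(12q(q-1)\ell)$ can be taken.
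\end{theorem}

The first case parallels the known relation between $p$-groups and polynomials of bounded degree \cite{BST}.

\begin{proof}
We have $\hx(0)=x(0)$, and $\hx(k)\in\Gamma x(0)$ for all $k$.

\textbf{Case 1:} $x(0)\in\cT$. The group $H$ acts on $\cT/\cN$ through a $p$-group. A $p$-group acting on a non-zero space in characteristic $p$ has a non-zero fixed vector. Taking successive fixed spaces gives a chain of $\Gamma$-invariant subspaces
\[
\cN=E_0\subset E_1\subset\dots\subset E_s=\cT,\qquad s\le n,\qquad (h-I)E_i\subset E_{i-1}\quad(h\in H).
\]
Let $L_i$ be the linear complexity of $\hx$ modulo $E_i$, and let $\Lambda=(m+1)^{r(q-1)}$. Then $L_s=0$. Since $B(w)-A_0$ maps $E_i$ into $E_{i-1}$, the right side of
\[
\hx(k+1)-A_0\hx(k)=(B(w_k)-A_0)\hx(k),
\]
taken modulo $E_{i-1}$, depends on $\hx(k)$ only modulo $E_i$. By (L2) and (L3) it is annihilated by a polynomial of degree at most $\Lambda L_i$. The product of this polynomial and the characteristic polynomial of $A_0$ annihilates $\hx$ modulo $E_{i-1}$. Hence $L_{i-1}\le n+\Lambda L_i$, and $L_0\le n^2\Lambda^{n-1}$. By (\ref{eq:gauge}), $L(o)\le\Lambda L_0\le n^2\Lambda^n$.

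\textbf{Case 2:} $x(0)\notin\cT$. Let $\bar x(k)$ be $\hx(k)$ modulo $\cT$. It is never zero. Let $K$ be the largest integer for which $J=K\ell+r-1$ is at most $m/(12q)$. Let $W(y_k,\dots,y_{k+J-1})$ be the product of $B$ along the corresponding $K\ell$ edges, acting on $\fq^n/\cT$. Put $M=[\,W\ \ {-I}\,]$.

We first show that $\delta(M)\ge K/2$. Suppose that $Q_2=WQ_1$, with $(Q_1,Q_2)$ non-zero and of degree $d$. Choose $y^*\in\fq^J$ with $Q_1(y^*)\ne0$. By lemma \ref{lem:obs}, some $h\in H$ of order prime to $p$ moves $Q_1(y^*)$. Such an $h$ is diagonalizable over $\fb$. So there is a linear functional $\phi$ with
\[
\phi h=\zeta\phi,\qquad\zeta\ne1,\qquad\phi Q_1(y^*)\ne0 .
\]
Cut the path $y^*$ into $K$ segments of $\ell$ edges. Let $\Pi_i$ be the product of $B$ along the first $i$ segments, with $\Pi_0=I$. Since $\Pi_ih\Pi_{i-1}^{-1}\in A_0^\ell H$, lemma \ref{lem:group} gives an alternative $i$-th segment with this product and the same end vertices.

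For $u\in\{0,1\}^K$ let $y(u)$ be the path which uses the alternative exactly where $u_i=1$. The product telescopes to $W(y(u))=\Pi_Kh^{u_1+\dots+u_K}$. Hence
\[
\phi\,\Pi_K^{-1}Q_2(y(u))=\zeta^{u_K}\cdots\zeta^{u_1}\,\phi Q_1(y(u)),
\]
and both sides are non-zero at $u=0$. Each symbol of $y(u)$ depends on at most one $u_i$, so a monomial of degree at most $d$ depends on at most $d$ of them. Also $0$ is an affine combination of $1$ and $\zeta$. Lemma \ref{lem:block} gives $2d\ge K$, as claimed.

Next we construct a solution of (\ref{eq:rel}) from the output. Let the loop $\omega$ of lemma \ref{lem:obs} consist of $b$ symbols. Let $\iota(k)=1$ if $(y_k,\dots,y_{k+b-1})$ is this word, and $\iota(k)=0$ otherwise. Put
\[
z(k)=\iota(k)\,\iota(k+K\ell)\begin{bmatrix}\bar x(k)\\ \bar x(k+K\ell)\end{bmatrix}.
\]
This satisfies (\ref{eq:rel}). For large $m$ we have $b\le K\ell$ and $K\ell+b<m$. Then both occurrences of $\omega$ are present at some $k$, so $z\ne0$. Since $m/(3qJ)\ge4$, theorem \ref{thm:local} gives $L(z)\ge2^{K/(q-1)}$.

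By the choice of $\omega$, the vector in the definition of $z$ can be replaced by a fixed linear function of shifts of $o$ without changing $z$. So (L1)--(L3) give $L(z)\le(m+1)^{2b(q-1)}L(o)$. Here $b$ is independent of $m$, and $K=m/(12q\ell)-O(1)$. The bound follows.
\end{proof}

\subsection{Complexity of Floquet transforms}
A Floquet transform is a sequence of invertible matrices $P(k)$ with $P(k+N)=P(k)$ such that $P(k+1)A(w_k)P(k)^{-1}$ is a constant $\tilde A$. By \cite[Theorem 4.1]{AS}, one exists exactly when the monodromy matrix has an $N$-th root. Here this always holds over $\fb$. Indeed the semisimple part has an $N$-th root which is a polynomial in it, and so has the unipotent part because $p\nmid N$.

\begin{corollary}
Fix $q,r,A$ and let $m$ be large. If $H$ is a $p$-group, every Floquet transform has linear complexity at most a polynomial in $m$. Otherwise every Floquet transform has linear complexity at least $2^{cm}$, for some $c>0$ depending on the slave.
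\end{corollary}
\begin{proof}
Let $X(k)$ be the fundamental matrix with $X(0)=I$. Then $P(k)=\tilde A^kP(0)X(k)^{-1}$. By (L2), $L(P)$ and $L(X^{-1})$ differ by a factor of at most $n$. The transposed rows of $X^{-1}$ are a basis of solutions of the system with matrices $(A(w)^{-1})^T$, whose group is isomorphic to $H$. With $C=I$, the tame subspace of this system is the whole space exactly when $H$ is a $p$-group. Apply theorem \ref{thm:main} to each row.
\end{proof}

\subsection{Algorithm}
By lemma \ref{lem:group}, the conjugates of the $A_0^{-1}B(w)$ by powers of $A_0$ lie in $H$. They generate it, because the matrix of a loop is a product of the $B(w)$. This gives algorithm \ref{algo}, whose running time does not depend on the master.

\begin{algorithm}[ht]
\caption{Tame subspace of a non-singular slave}\label{algo}
\begin{algorithmic}[1]
\State Compute $G(v)$ for every vertex and $B(w)$ for every edge
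\State $H=$ the group generated by all $A_0^{-i-1}B(w)A_0^{i}$, and $\Gamma=\langle A_0,H\rangle$
\State $\cN=\bigcap\ker\big(C(w)G(v)g\big)$, over $g\in\Gamma$, vertices $v$ and edges $w$ leaving $v$
\State $\cT=\bigcap\{x:(h-I)x\in\cN\}$, over $h\in H$ of order prime to $p$
\end{algorithmic}
\end{algorithm}

\section{Linear complexity of particular registers}\label{sec:fsr}
\subsection{Nonlinear slaves}
Let $q=2$. A non-singular binary register driven additively by the master is described by
\begin{equation}\label{eq:grain}
\Psi(s(k),\dots,s(k+n))=y_k,\qquad\Psi=X_0+X_n+\psi(X_1,\dots,X_{n-1}).
\end{equation}
The inputs $0$ and $1$ act on the state set $\ft^n$ by permutations $\tau_0$ and $\tau_1$. Write $\tau_w$ for the action of an input word $w$. The group $H=H(\Psi)$ consists of the permutations $\tau_0^{-|w|}\tau_w$. It is transitive, because any state can be taken to any other by exactly $n$ inputs.

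\begin{lemma}\label{lem:affine}
If $H(\Psi)$ is a $2$-group, then $\Psi$ is affine.
\end{lemma}
\begin{proof}
We use induction on $n$, the case $n=1$ being trivial. The Frattini subgroup of $H$ is normal in $\Gamma$. It is not transitive, since otherwise it would generate $H$ together with a point stabilizer, which is a proper subgroup. So $\Gamma$ permutes its orbits, of which there are at least two. On them $H$ acts through a transitive elementary abelian group, hence regularly.

Identify the set of orbits with $\ft^d$, $d\geq1$, so that $H$ acts by all translations. The $\tau_a$ normalize the translations and $\tau_0^{-1}\tau_1\in H$. Therefore they act as
\[
v\mapsto Fv+v_0+ab,\qquad F\in GL_d(\ft),\quad v_0,b\in\ft^d .
\]
Each $\tau_0^{-|w|}\tau_w$ translates by a combination of the vectors $F^ib$. Hence $b$ is a cyclic vector of $F$. Choose a functional $\lambda$ with $\lambda F^ib=0$ for $0\le i<d-1$ and $\lambda F^{d-1}b=1$. Let $\Psi'(X_0,\dots,X_{n-1})$ be the value of $\lambda$ on the orbit of the state $(X_0,\dots,X_{n-1})$.

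For an arbitrary binary sequence $s$, let $u(k)=\Psi(s(k),\dots,s(k+n))$ and $u'(k)=\Psi'(s(k),\dots,s(k+n-1))$. Let $v(k)$ be the orbit of the state at time $k$. Up to additive constants, $u'(k+i)$ equals $\lambda F^iv(k)$ for $i<d$, and $u'(k+d)$ equals $\lambda F^dv(k)+u(k)$. Let $\sum\chi_iX^i$ be the characteristic polynomial of $F$, so that $\chi_0=\chi_d=1$. The Cayley--Hamilton theorem gives an identity of Boolean functions
\begin{equation}\label{eq:dec}
\Psi(X_0,\dots,X_n)+\epsilon=\sum_{i=0}^d\chi_i\Psi'(X_i,\dots,X_{i+n-1}),\qquad\epsilon\in\ft .
\end{equation}
Let $X_j$ and $X_{n'}$ be the first and last variables on which $\Psi'$ depends. On the right of (\ref{eq:dec}), $X_j$ occurs only in the term $i=0$, and $X_{n'+d}$ only in the term $i=d$. Comparison with the left side shows that $j=0$ and $n'=n-d$, and that $X_0$ and $X_{n'}$ occur in $\Psi'$ only as linear terms. If $n'=0$, then $\Psi'$ is affine and so is $\Psi$. Otherwise $\Psi'$ defines a register of the form (\ref{eq:grain}) with $n'<n$ stages. Denote its permutations by $\tau'_a$.

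Let $\Omega$ be the set of states of the first register with $u'(0)=\dots=u'(d-1)=0$. Projection to the first $n'$ stages identifies $\Omega$ with $\ft^{n'}$. By (\ref{eq:dec}), $\tau_\epsilon$ preserves $\Omega$ and acts there as $\tau'_0$. Given a word $w'$, prescribe $u'=0^dw'0^d$. Then (\ref{eq:dec}) determines an input word $w$ of length $d+|w'|$ such that $\tau_w$ preserves $\Omega$ and acts there as $\tau'_{w'}(\tau'_0)^d$. So the element $\tau_\epsilon^{-|w|}\tau_w$ of $H$ restricts to a conjugate of $(\tau'_0)^{-|w'|}\tau'_{w'}$. Thus every element of $H(\Psi')$ has order a power of $2$. By induction $\Psi'$ is affine, and by (\ref{eq:dec}) so is $\Psi$.
\end{proof}

\begin{theorem}\label{thm:grain}
Fix a non-affine Boolean function $\psi$. There are $c>0$ and $m_0$ such that, for every binary maximum length master with $m\ge m_0$ stages, every solution of (\ref{eq:grain}) has $L(s)\ge2^{cm}$.
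\end{theorem}
\begin{proof}
By lemma \ref{lem:affine}, $H^\circ\ne1$. Its set of fixed points is invariant under the transitive group $H$, and so is empty. Represent the register by permutation matrices, with $C=I$. Then $\cN=0$, and no indicator vector of a state lies in $\cT$. By theorem \ref{thm:main}, the sequence of indicator vectors has linear complexity at least $2^{c'm}$ for some $c'>0$ and all large $m$. This sequence is the tensor product of the $n$ vectors $(1+s(k+i),\,s(k+i))$, $0\le i<n$. Hence $(L(s)+1)^n\ge2^{c'm}$ by (L2).
\end{proof}

For affine $\psi$ every solution has $L(s)\le m+n+1$, so the hypothesis is necessary.

\subsection{Fibonacci and Galois slaves}
We now take $r=1$ and make the dependence on the length of the slave explicit.

\begin{proposition}\label{prop:hull}
Let $A:\fq\to GL_n(\fb)$, and suppose that $0$ is an affine combination of the products $A(a_\ell)\cdots A(a_1)$ of length $\ell$. For every $m$, each non-zero solution of $x(k+1)=A(y_k)x(k)$ satisfies
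\begin{equation}\label{eq:explicit}
L(x)\ge2^{\lfloor m/(12q\ell)\rfloor/(q-1)} .
\end{equation}
\end{proposition}
\begin{proof}
Let $K=\lfloor m/(12q\ell)\rfloor$, which we may assume positive, and let $J=K\ell$. The sequence $z(k)=(x(k),x(k+J))$ satisfies (\ref{eq:rel}) with $M=[\,A(Y_{J-1})\cdots A(Y_0)\ \ {-I}\,]$. If $(Q_1,Q_2)\neq0$ is annihilated by $M$, then $Q_2\ne0$ by non-singularity. Lemma \ref{lem:block} with $\Sigma=\fq^\ell$ gives $\delta(M)\ge K/2$. Now apply theorem \ref{thm:local} and $L(z)\le L(x)$.
\end{proof}

Call a family of matrices over $\fq$ irreducible if its only common invariant subspaces are $0$ and $\fq^n$.

\begin{lemma}\label{lem:ell}
Let $A:\fq\to GL_n(\fq)$ be non-constant and irreducible. The hypothesis of proposition \ref{prop:hull} holds with $\ell=n^2$. It holds with $\ell=2n-1$ if some pair $A(a),A(a')$ is irreducible and its difference has rank one and non-zero trace.
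\end{lemma}
\begin{proof}
The affine hulls of $H_0=\{I\},H_1,H_2,\dots$ increase. Since $H_{j+1}=\bigcup_aA_0^{-1}H_jA(a)$, each hull determines the next. So they are constant from the first repetition on, and $H_{n^2}$ has the same hull as $H$.

Clifford's theorem states that an irreducible representation restricts to a semisimple representation of a normal subgroup. Hence the algebra spanned by $H$ is semisimple. Its ideal spanned by the $h-I$ is generated by a central idempotent $e$, and $H$ fixes the image of $I-e$ pointwise. The fixed space of $H$ is invariant under $\Gamma$, and it is proper because $A$ is non-constant. So it is zero and $e=I$. Writing $I=\sum c_h(h-I)$ exhibits $0=I-\sum c_h(h-I)$ as an affine combination of $H$. Multiplication by $A_0^{n^2}$ proves the first statement.

For the second put $F=A(a)$ and $D=A(a')-F=bc^T$. By irreducibility the vectors $F^ib$, $0\le i<n$, form a basis, and so do the rows $c^TF^j$, $0\le j<n$. Hence the $F^iDF^j$ span all matrices. Since $D^2=(\operatorname{tr}D)D$, the words $F^iD^{\ell-i-j}F^j$ with $\ell=2n-1$ also span all matrices. Each contains a factor $D$, so it expands into products of length $\ell$ with coefficients summing to zero. Express $F^\ell$ through these words and subtract the expression from $F^\ell$.
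\end{proof}

Let $f_a$, $a\in\fq$, be monic polynomials of degree $n\geq1$ over $\fq$ with $f_a(0)\ne0$. The Fibonacci slave obeys $(f_{y_k}(\sigma)s)(k)=0$, and its state consists of $n$ consecutive values of $s$. The state of the Galois slave is a polynomial $v$ of degree less than $n$. It evolves by $v\mapsto Xv-v_{n-1}f_{y_k}$, where the output $v_{n-1}$ is the coefficient of $X^{n-1}$. The matrices of the two slaves are transposes of each other.

\begin{theorem}\label{thm:fsr}
Suppose that the $f_a$ have no common factor. For all $m$ and $n$, every non-zero state trajectory of either slave satisfies (\ref{eq:explicit}) with $\ell=n^2$. If two of the $f_a$ are coprime and have different coefficients of $X^{n-1}$, it satisfies (\ref{eq:explicit}) with $\ell=2n-1$.
\end{theorem}
\begin{proof}
Irreducibility follows from the classical argument for hypergeometric groups \cite{BH}. Let $E\neq0$ be invariant for the Galois slave. If $v_{n-1}$ vanished on $E$, then $E$ would be closed under multiplication by $X$, which is impossible. So $E$ contains every difference $f_a-f_0$. It is also an ideal of $\fq[X]/(f_0)$, and by the hypothesis it is the whole ring. Transposition preserves irreducibility. The same argument applies to a coprime pair. The difference of two distinct companion matrices has rank one, and its trace is, up to sign, the difference of the coefficients of $X^{n-1}$. Apply lemma \ref{lem:ell} and proposition \ref{prop:hull}.
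\end{proof}

\begin{remark}
The Fibonacci output has the same linear complexity as the state. The Galois state is a linear function of $n$ shifts of the vector sequence $v_{n-1}(k)f_{y_k}$, so the bound for its output is smaller by a factor of at most $(m+1)^{q-1}$. For fixed $q$, the bounds with $\ell=2n-1$ are superpolynomial whenever $n=o(m/\log m)$.
\end{remark}

\subsection{The Fibonacci register using all master stages}
Let $q=2$, $m\geq2$ and $n=m+1$. The non-singular Fibonacci register of \cite{AS}, worked out there for $m=2$, is
\begin{equation}\label{eq:AS}
s(k+n)=s(k)+\sum_{i=1}^{n-1}y_{k+i}\,s(k+i).
\end{equation}
This slave is too long for the preceding results. It has a special structure which allows a direct argument.

\begin{theorem}\label{thm:cards}
At least half of the $2^n$ solutions of (\ref{eq:AS}) have $L(s)\ge2^{m/2-1}$. The period of every solution divides $N$ times the order of a permutation of $n+1$ objects.
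\end{theorem}
\begin{proof}
Take $n+1$ cards, with one held in the hand and $n$ in a queue. At step $k$ remove the front card, exchange it with the held card if $y_k=1$, and put the card not held at the back. For a card $c$, let $h(k)$ and $e(k)$ indicate that it is in the hand or at the front, respectively, just before step $k$. Put $s_c=h+e$. Over $\ft$,
\[
h(k+1)=h(k)+y_ks_c(k),\qquad e(k+n)=e(k)+y_ks_c(k).
\]
Sum the first equation over $n$ consecutive steps and add the second. This shows that $s_c$ solves (\ref{eq:AS}). The solutions of the cards initially in the queue first become non-zero at times $0,\dots,n-1$, so they form a basis. A full period of the master applies a fixed permutation to the positions. This proves the statement on periods.

Suppose that $s_c(k)s_c(k+m)=1$. A card put at the back needs $n>m$ steps to reach the front. So $c$ stays in the hand between steps $k$ and $k+m$, and $y_{k+1}=\dots=y_{k+m-1}=0$. This run of zeros occurs exactly once in each period of the master. Let $c$ be the card held during one such run. Then the sequence $s_c(k)s_c(k+m)$ is non-zero and has $N-1$ consecutive zeros, so its linear complexity is at least $N$.

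Its shifts lie in the span of the pairwise products from a space of dimension $L=L(s_c)$. Hence $L(L+1)/2\ge2^m-1$. Then $L\geq2$, so $L^2>2^m-1$ and $L\ge2^{m/2}$. By (L1), at least one solution in each pair $\{s,s+s_c\}$ has linear complexity at least $L/2$.
\end{proof}

\section{Numerical Examples}\label{sec:ex}
In all the examples $q=2$ and $m\geq2$.

\subsection{Small slaves}
Let the master bit choose between two matrices used in \cite[section 4.2]{AS},
\[
A(0)=\begin{bmatrix}1&1\\1&0\end{bmatrix},\qquad A(1)=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad A(1)-A(0)=\begin{bmatrix}0&1\\0&1\end{bmatrix}.
\]
The first has an irreducible characteristic polynomial, and the difference has rank one and trace $1$. So $\ell=3$ is admissible in proposition \ref{prop:hull}, and every non-zero trajectory has $L\ge2^{\lfloor m/72\rfloor}$. If $A(0)$ is replaced by $I$, then $H$ has order $2$ and all trajectories have polynomial linear complexity.

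A smallest nonlinear example is $s(k+3)=s(k)+s(k+1)s(k+2)+y_k$. By theorem \ref{thm:grain}, three stages and one AND gate give exponential linear complexity from all eight initial states once $m$ is large.

\subsection{Slaves longer than the master}
For $m=127$, theorem \ref{thm:cards} gives $L>2^{62}$ for at least half of the initial states of (\ref{eq:AS}), whichever primitive master is used.

A superpolynomial bound for every trajectory in theorem \ref{thm:fsr} requires some restriction on $n$. Let $g$ be the minimal polynomial of the master, and take
\[
f_0=1+X^2g,\qquad f_1=1+(X^2+X)g,\qquad n=m+2 .
\]
These are coprime, have constant term $1$, and differ by $Xg$, which has degree $n-1$. For $s(k)=1+y_k$ we have $g(\sigma)s=1$. Hence $f_0(\sigma)s=y$ and $f_1(\sigma)s=1+y$, so $(f_{y_k}(\sigma)s)(k)=0$ for all $k$. This is a non-zero trajectory with $L(s)=m+1$. Thus the superpolynomial bound, which holds for $n=o(m/\log m)$, fails at $n=m+2$.

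\section{Conclusion}
For a fixed non-singular slave reading consecutive stages of a long maximum length master, the linear complexity of each output is either polynomially bounded or exponential. The alternative is decided by the elements of order prime to $p$ in a group attached to the slave, without computing the monodromy or any orbit length. Fixed non-affine binary slaves driven additively, and fixed linear slaves switched among coprime polynomials, fall on the exponential side. The best exponent, singular slaves, and general slaves as long as the master are not settled here.

\end{document}
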